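# The Recession Operators of Almost Convex Maximal Monotone Operators with Separable Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine all recession operators of maximal monotone operators, on a real Banach space, whose domain has a separable and convex closure $C$. If the bounded parts of $C$ are relatively weakly compact, only the normal cone operator $N_C$ occurs. For every other such $C$ the elementary necessary conditions are sufficient. The recession operators are then exactly the operators generated, by nonnegative multiples and the addition of functionals constant on $C$, from a strong×weak\* closed part of $N_C$ that has bounded range and contains $C\times\{0\}$. Each of them is realised by an operator $T$ such that $T+S$ is maximal monotone for every maximal monotone $S$ with $\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}S\ne\emptyset$. Consequently, recession operators are always maximal within this class exactly when the space is reflexive. The same construction shows that every nonreflexive $X$ has a convex subset of $X\times X^*$ that is closed under bounded strong×weak\* nets but is not strong×weak\* closed.

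**Keywords** Maximal monotone operators · Recession operators · Almost convexity · Sum theorem · Weak compactness

**Mathematics Subject Classification** 47H05 · 46B10 · 46N10 · 49J53

## Introduction

When a maximal monotone operator $T$ on a Euclidean space is multiplied by a parameter $t\to0^+$, all that survives is the constraint it imposes: $tT$ converges to the normal cone operator of the closure of its domain. In a real Banach space $X$ the corresponding limit was considered by Borwein and Yao [3] for sequences, and by Eberhard and Wenczel [6, 7] for bounded nets.

**Definition 1** The *recession operator* $\operatorname{rec}T$ of $T:X\rightrightarrows X^*$ consists of the pairs $(x,x^*)$ for which there are nets $t_\alpha\to0^+$ and $(x_\alpha,x_\alpha^*)\in T$ such that $x_\alpha\to x$ in norm, while $(t_\alpha x_\alpha^*)$ is bounded and converges weak\* to $x^*$.

Let $T$ be maximal monotone and put $C=\overline{\operatorname{co}}\operatorname{dom}T$. One always has $\operatorname{rec}T\subseteq N_C$, and the two operators agree at points of $\operatorname{dom}T$ [3]. They agree everywhere if $X$ is reflexive or $T$ has the Brøndsted–Rockafellar property; see [7, Remark 33 and Lemma 46]. The domain of $\operatorname{rec}T$ is $\overline{\operatorname{dom}}\,T$ [6]. Thus the equality $\operatorname{rec}T=N_C$ forces $T$ to be *almost convex*, which means that $\overline{\operatorname{dom}}\,T$ is convex.

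This observation is the starting point of [7]. That paper identifies the variational limit of the Fitzpatrick functions of $tT$ with a representative function of $N_C$. It leaves open, just before its Lemma 51, whether $\operatorname{rec}T$ fills up the represented operator after closure under bounded nets.

The concluding assertion of [7], that every maximal monotone operator is almost convex, has since been contradicted. Yang [17] disproved Rockafellar's sum conjecture, and Boţ [5] simplified the example and pointed out that its domain has a nonconvex closure. We use no result of [7] in our proofs.

The examples in [5, 17] have nonmaximal recession operators for the plain reason that their domains have the wrong shape. They do not show what $\operatorname{rec}T$ can be when this obstruction is absent. Say that a maximal monotone operator $T$ has the *sum property* if $T+S$ is maximal monotone for every maximal monotone $S$ with $\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}S\neq\emptyset$. In a reflexive space every maximal monotone operator has it [15]. In any Banach space it implies type (FPV), which implies almost convexity [16, Theorems 44.1 and 44.2]. One might expect it to be strong enough to restore $\operatorname{rec}T=N_C$.

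We classify the recession operators of all almost convex maximal monotone operators with separable domain, in an arbitrary real Banach space (Theorem 19). There is a dichotomy, governed by $C=\overline{\operatorname{dom}}\,T$ alone.

- If the bounded parts of $C$ are relatively weakly compact, then $\operatorname{rec}T=N_C$. Separability is not needed here.
- Otherwise, every operator that meets the elementary conditions of Definition 4 is the recession operator of some $T$ with $\overline{\operatorname{dom}}\,T=C$. Moreover, $T$ can be chosen with the sum property.

For instance, every separable nonreflexive space carries a single-valued maximal monotone operator with the sum property whose domain is dense in the unit ball $B_X$ and whose recession operator is $B_X\times\{0\}$. All nonzero normals to the ball are lost in the limit. The classification does not cover domains with nonconvex closure, and its second half does not cover nonseparable $C$.

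The proof has two parts. We first show that a maximal monotone operator has the sum property if its graph approximates every segment in the epigraph of its Fitzpatrick function (Theorem 9). We then build such a graph from countably many segments and points, controlling the direction of all its large values. The construction exploits two iterated limits that disagree, as in Gossez's operator [10] and its descendants [1, 5, 17]. Here the disagreement is supplied by a single element of $X^{**}\setminus X$, so no special structure of $X$ is required.

Section 1 fixes notation, and Sect. 2 derives the necessary conditions and treats the weakly compact case. The criterion for the sum property is proved in Sect. 3. We construct the operator in Sect. 4 and prove its maximality in Sect. 5. In Sect. 6 we apply it to the closure operation of [7]. The classification and its consequences are in Sect. 7.

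## 1 Preliminaries

We regard $X$ as a subspace of $X^{**}$, and $\langle\cdot,\cdot\rangle$ is the pairing of $X^{**}$ with $X^*$. Unlabelled closures are norm closures. Operators are identified with their graphs, and $tT:=\{(x,tx^*)\mid(x,x^*)\in T\}$. The product of the norm and weak\* topologies on $X\times X^*$ is written $s\times\mathrm w^*$. As in [7], a set is *$s\times bd\mathrm w^*$-closed* if it contains the limits of its bounded $s\times\mathrm w^*$-convergent nets.

For a nonempty closed convex set $C\subseteq X$ we write $\sigma_C$ for its support function and $N_C$ for its normal cone operator. The functionals constant on $C$ form the subspace $(C-C)^\perp$. We call $C$ *boundedly weakly compact* if $C\cap rB_X$ is weakly compact for every $r>0$.

For $m=(y,y^*)$ put $q(m):=\langle y,y^*\rangle$. The monotone polar of $T$ is
$$T^\mu:=\{z\mid q(z-m)\ge0\text{ for all }m\in T\},$$
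and a monotone $T$ is *pre-maximal* if $T^\mu$ is monotone. A segment $[m_0,m_1]\subseteq X\times X^*$ is *null* if $q(m_0-m_1)=0$. On a null segment $q$ is affine, and hence so is $q(\cdot-z)$ for every $z$.

Let $T$ be maximal monotone. Then $T$ is $s\times bd\mathrm w^*$-closed and has convex values. Its Fitzpatrick function
$$F_T(x,x^*):=\sup_{(y,y^*)\in T}\big(\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\big)$$
satisfies $F_T\ge q$, with equality exactly on $T$ [8]. For $C=\overline{\operatorname{co}}\operatorname{dom}T$ the definition gives
$$F_T(x,x^*+w^*)\le F_T(x,x^*)+\sigma_C(w^*).\tag{1}$$
Together with $F_T\ge q$, this yields $\operatorname{dom}F_T\subseteq C\times X^*$ and $T(x)+N_C(x)\subseteq T(x)$; compare [4].

We rely on the following two results.

**Proposition 2** ([14]) *Let $S$ be maximal monotone with $U:=\operatorname{int}\operatorname{dom}S\neq\emptyset$. Then $U$ is convex, $\operatorname{dom}S\subseteq\overline U$, and $S$ is locally bounded on $U$.*

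If $S$ is bounded by $M$ on a ball $a+rB_X\subseteq U$, then monotonicity against the points of this ball gives
$$r\|b^*\|\le\langle w-a,b^*\rangle+M(\|w-a\|+r)\qquad\text{for all }(w,b^*)\in S.\tag{2}$$

**Proposition 3** ([11]) *Let $T$ be maximal monotone, and suppose that the conjugate of $F_T$ satisfies $F_T^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$. If $\varepsilon,\eta>0$ and $F_T(x,x^*)<\langle x,x^*\rangle+\varepsilon$, then there is $(y,y^*)\in T$ with $\|y-x\|\le\eta$ and $\|y^*-x^*\|\le\varepsilon/\eta$.*

## 2 Constraints on the Recession Operator

**Definition 4** Let $C\subseteq X$ be nonempty, closed and convex. A *generator* for $C$ is an $s\times\mathrm w^*$-closed set $K$ with
$$C\times\{0\}\subseteq K\subseteq N_C\cap(X\times B_{X^*}).$$
An operator is *admissible* for $C$ if, for some generator $K$, it equals
$$R_K:=\{(x,\lambda k^*+l^*)\mid (x,k^*)\in K,\ \lambda\ge0,\ l^*\in(C-C)^\perp\}.$$

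The smallest admissible operator is $C\times(C-C)^\perp$ and the largest is $N_C$.

**Lemma 5** *If $T$ is maximal monotone and $C=\overline{\operatorname{dom}}\,T$ is convex, then $\operatorname{rec}T$ is admissible for $C$.*

*Proof* Put
$$K:=\bigcap_{\delta>0}\overline{\bigcup_{0<t<\delta}(tT)\cap(X\times B_{X^*})}^{\,s\times\mathrm w^*}.$$
This set is closed and lies in $\operatorname{rec}T$. It contains $\operatorname{dom}T\times\{0\}$, and hence $C\times\{0\}$. For nets as in Definition 1 and $(y,y^*)\in T$, the limit of $t_\alpha\langle x_\alpha-y,x_\alpha^*-y^*\rangle\ge0$ is $\langle x-y,x^*\rangle\ge0$. Thus $\operatorname{rec}T\subseteq N_C$, and $K$ is a generator.

If $\|t_\alpha x_\alpha^*\|\le M$ with $M>0$, then $(x,x^*/M)\in K$. So $\operatorname{rec}T\subseteq R_K$. Conversely, the values of $\operatorname{rec}T$ are cones containing $0$. They are invariant under $(C-C)^\perp$ because the values of $T$ are. Hence $R_K\subseteq\operatorname{rec}T$. □

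The next result is the easy half of the classification. Its last step follows the idea of [7, Lemma 46].

**Proposition 6** *Let $T$ be maximal monotone and suppose that $C=\overline{\operatorname{co}}\operatorname{dom}T$ is boundedly weakly compact. Then $\overline{\operatorname{dom}}\,T=C$ and $\operatorname{rec}T=N_C$.*

*Proof* By the Krein–Šmulian theorem, $C$ is weak\* closed in $X^{**}$. If $x^{**}\notin C$, choose $w^*$ with $\langle x^{**},w^*\rangle>\sigma_C(w^*)$, and take $(a,a^*)\in T$. Testing the conjugate at $(a,a^*+\lambda w^*)$, using (1) and letting $\lambda\to\infty$, we get $F_T^*(x^*,x^{**})=+\infty$. If $x^{**}=x\in C$, testing at points of $T$ gives $F_T^*(x^*,x)\ge F_T(x,x^*)\ge\langle x,x^*\rangle$. So Proposition 3 applies.

Let $(x,k^*)\in N_C$ and $\delta>0$. Choose $(a,a^*)\in\operatorname{co}T\subseteq\operatorname{dom}F_T$ with $\|a-x\|<\delta$. By (1), for all small $t>0$,
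$$(F_T-q)(a,a^*+k^*/t)\le(F_T-q)(a,a^*)+\langle x-a,k^*\rangle/t<\delta(1+\|k^*\|)/t.$$
Hence there is $(y,y^*)\in T$ with $\|y-a\|\le\sqrt\delta$ and $\|ty^*-ta^*-k^*\|\le\sqrt\delta(1+\|k^*\|)$. Taking $\delta$ and then $t$ small shows that $x\in\overline{\operatorname{dom}}\,T$ and $(x,k^*)\in\operatorname{rec}T$. Lemma 5 gives the reverse inclusion. □

## 3 A Sufficient Condition for the Sum Property

For $(y,y^*)\in T$, the affine function $z\mapsto\langle z-y,y^*\rangle$ has the form $\langle\cdot,y^*\rangle-F_T(y,y^*)$. The following condition asks that every function of this form be approached from the graph, two at a time.

**Definition 7** A maximal monotone operator $T$ is *segment-dense* if it has the following property. Whenever $(a_0,u_0^*),(a_1,u_1^*)\in\operatorname{dom}F_T$, $z\in X$ and $\varepsilon>0$, there is a null segment in $T$ whose endpoints $(y_i,y_i^*)$ satisfy
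$$\|y_i-a_i\|\le\varepsilon,\qquad\langle z-y_i,y_i^*\rangle\ge\langle z,u_i^*\rangle-F_T(a_i,u_i^*)-\varepsilon\qquad(i=0,1).$$

We need an intermediate value property along segments.

**Lemma 8** *Let $S$ be maximal monotone, $y\in\operatorname{int}\operatorname{dom}S$ and $v\in X$. Let $L\ge\langle v,b_0^*\rangle$ for some $b_0^*\in S(y)$. Then there are $s\in[0,1]$ and $b^*\in S(y+sv)$ with $\langle v,b^*\rangle\le L$, and with equality if $s<1$.*

*Proof* See the Appendix. □

**Theorem 9** *In any real Banach space, a segment-dense maximal monotone operator has the sum property.*

*Proof* Let $T$ be segment-dense and $S$ maximal monotone. Put $U=\operatorname{int}\operatorname{dom}S$ and take $a_0\in U\cap\operatorname{dom}T$. Fix $(z,z^*)\in(T+S)^\mu$, so that
$$\langle z-y,z^*-b^*\rangle\ge\langle z-y,y^*\rangle\qquad\text{whenever }(y,y^*)\in T,\ (y,b^*)\in S.\tag{3}$$
Let $\psi$ be the norm upper semicontinuous hull of the concave function
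$$a\mapsto\sup_{u^*\in X^*}\big(\langle z,u^*\rangle-F_T(a,u^*)\big).$$
Then $\psi(a)\ge\langle z-a,a^*\rangle$ for $(a,a^*)\in T$. By segment-density, given $a_i'\in X$ and real numbers $\alpha_i<\psi(a_i')$, there are null segments in $T$ whose endpoints satisfy
$$y_i^n\to a_i',\qquad\langle z-y_i^n,y_i^{n*}\rangle>\alpha_i\qquad(i=0,1).\tag{4}$$

*Step 1: $\psi(z)\ge0$.* Let $a\in U$. Apply (4) with $a_0'=a_1'=a$ and insert the endpoints in (3). Since $S$ is locally bounded at $a$ and $s\times bd\mathrm w^*$-closed, we obtain
$$\psi(a)\le\max_{b^*\in S(a)}\langle z-a,z^*-b^*\rangle.\tag{5}$$
In particular $\psi(a_0)$ is finite. Being concave and upper semicontinuous, $\psi$ is therefore the infimum of its continuous affine majorants. If $\beta+\langle z-\cdot,v^*\rangle$ is such a majorant, evaluation on $\operatorname{dom}T$ gives $F_T(z,v^*)\le\langle z,v^*\rangle+\beta$. Hence
$$\beta\ge0,\qquad\text{and}\qquad\beta=0\ \text{ implies }\ (z,v^*)\in T.\tag{6}$$
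Thus $\psi(z)\ge0$.

*Step 2: $z\in\operatorname{dom}S$.* Fix a real number $\alpha_0<\psi(a_0)$. By (4) and Step 1, we can choose null segments in $T$ with $y_0^n\to a_0$, $y_1^n\to z$ and
$$\langle z-y_0^n,y_0^{n*}\rangle>\alpha_0,\qquad\langle z-y_1^n,y_1^{n*}\rangle>-1/n.$$
Put $v_n=y_1^n-y_0^n$. Let $S$ be bounded by $M$ on a ball about $a_0$ contained in $U$, and fix
$$L>\max\{M(\|z-a_0\|+1),\ \langle z-a_0,z^*\rangle-\alpha_0\}.$$
For large $n$, Lemma 8 gives $w_n=y_0^n+s_nv_n$ and $b_n^*\in S(w_n)$ with $\langle v_n,b_n^*\rangle\le L$, and with equality if $s_n<1$. By (2), centred at $y_0^n$, the sequence $(b_n^*)$ is bounded. The function $(y,y^*)\mapsto\langle z-y,y^*\rangle$ is affine on null segments, so (3) gives
$$\langle z-w_n,z^*-b_n^*\rangle\ge(1-s_n)\alpha_0-1/n.$$
Along a subnet, $s_n\to s$ and $b_n^*\to b^*\in S(a_0+s(z-a_0))$ weak\*. If $s<1$, then $\langle z-a_0,b^*\rangle=L$, and the last inequality yields $\langle z-a_0,z^*\rangle-L\ge\alpha_0$. This contradicts the choice of $L$. Hence $s=1$ and $z\in\operatorname{dom}S$.

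*Step 3: a convex majorant.* Put $f(v)=\sup_{b^*\in S(z)}\langle v,b^*\rangle$. We claim that
$$\psi(a)\le f(a-z)-\langle a-z,z^*\rangle\qquad(a\in U).\tag{7}$$
Assume $\psi(a)>-\infty$ and write $v=a-z$. For $0<s\le1$ we have $z+sv\in U$, and $\psi(z+sv)\ge s\psi(a)$ by Step 1 and concavity. So (5) provides $b_s^*\in S(z+sv)$ with $\langle v,b_s^*\rangle\ge\psi(a)+\langle v,z^*\rangle$. By (2), centred at $a$, the $b_s^*$ are bounded. A weak\* cluster point as $s\to0$ lies in $S(z)$, which proves (7).

*Step 4: separation.* Monotonicity gives $f(w-z)\le\langle w-z,b^*\rangle$ for $(w,b^*)\in S$. Hence the right side of (7) is convex and continuous on $U$. By the Hahn–Banach sandwich theorem, $\psi$ has a majorant $\beta+\langle z-\cdot,v^*\rangle$ such that
$$\beta+\langle a-z,z^*-v^*\rangle\le f(a-z)\qquad(a\in U).$$
Given $(w,b^*)\in S$, take $a=(1-\tau)w+\tau a_0$, use the convexity of $f$, and let $\tau\to0^+$. This gives
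$$\beta+\langle w-z,z^*-v^*\rangle\le\langle w-z,b^*\rangle.$$
The choice $w=z$ shows that $\beta\le0$. By (6), $\beta=0$ and $(z,v^*)\in T$. The last inequality now says that $(z,z^*-v^*)\in S^\mu=S$. Hence $(z,z^*)\in T+S$. □

## 4 A Monotone Operator Built from Null Segments

In Sects. 4 and 5 we assume the following:

- $X$ is separable, with a dense sequence $(d_l)$;
- $C\subseteq X$ is closed, convex and not boundedly weakly compact, and $(C-C)^\perp=\{0\}$;
- $K$ is a generator for $C$.

Let $Q:=\{x\in C\mid N_C(x)=\{0\}\}$ be the quasi-relative interior of $C$ [2]. It is nonempty, since it contains the sum of any convergent convex series, with strictly positive coefficients, of a dense sequence in $C$. If $a\in C$, $e\in Q$ and $0<t\le1$, then $(1-t)a+te\in Q$. So $Q$ is convex and dense in $C$.

Choose $e\in Q$ and $r>0$ with $C\cap rB_X$ not weakly compact, and put $D:=\frac12\big(e+(C\cap rB_X)\big)\subseteq Q$. The weak\* closure of $D$ in $X^{**}$ contains a point $\theta\notin X$. Set
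$$\rho:=\sup_{x\in D}\|x\|\ge\|\theta\|,\qquad\kappa:=2/d(\theta,X).$$
For a finite-dimensional subspace $E\subseteq X$, the norm of $\theta$ on $E^\perp$ is $d(\theta,E)>1/\kappa$. Hence there is $g\in X^*$ with
$$g|_E=0,\qquad\langle\theta,g\rangle=1,\qquad\|g\|\le\kappa.$$
We call such a $g$ an *$E$-probe*. Fix a $\operatorname{span}\{d_1,\dots,d_l\}$-probe $h_l$ for each $l$. Then $h_l\to0$ weak\*, as does any sequence of probes that vanish on longer and longer initial parts of $(d_l)$.

The construction records both points of the graph and limits that later points must approach.

**Definition 10** A *target* is a triple $p=(\xi,u^*,\gamma)\in X^{**}\times X^*\times\mathbb R$ with $\xi=b+t\theta$, where $0<t<1$ and $b\in(1-t)C$. For a *point* $(y,y^*)\in X\times X^*$ we use the same letters, with $\xi=b=y$, $t=0$, $u^*=y^*$ and $\gamma=\langle y,y^*\rangle$.

A *node* is either a point or a target with a *weight* $c>0$. Each node defines a linear form $\hat u$ on $X\oplus\mathbb R\theta$. For a point, $\hat u=\langle\cdot,y^*\rangle$. For a weighted target, $\hat u(x+\tau\theta)=\langle x,u^*\rangle-\tau c$. If $p$ is a node and $p'$ is a point or a target, put
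$$\Delta(p,p'):=\gamma+\gamma'-\hat u(\xi')-\langle\xi,u'^*\rangle.$$

For a point $m=(y,y^*)$ we have
$$\Delta(m,p')=\langle y-\xi',y^*\rangle-\langle y,u'^*\rangle+\gamma'.\tag{8}$$
This equals $\Delta(p',m)$ when $p'$ is a node, and $q(m-p')$ when $p'$ is a point. Between two targets $\Delta$ is not symmetric. Indeed $\Delta(p,p')$ increases to $+\infty$ with the weight of $p$, and does not depend on the weight of $p'$.

**Lemma 11** *For any targets $p_0,p_1$ there is a constant $M(p_0,p_1)$ with the following property. Let $E\subseteq X$ be a finite-dimensional subspace containing $b_0,b_1$, let $G\subseteq X^*$ be finite, and let $\delta>0$. Then there are $e_0,e_1\in D$, an $E$-probe $g$ and $w_0^*,w_1^*\in X^*$ such that, with $y_i:=b_i+t_ie_i$ and $i,j\in\{0,1\}$:*

1. *$|\langle e_i-\theta,f\rangle|\le\delta$ for all $f\in G$;*
2. *$y_0,y_1$ are linearly independent modulo $E$, and $g$ vanishes at both;*
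3. *$w_i^*=u_i^*$ on $E$, $\ \langle\theta,w_i^*\rangle=0$, $\ \langle y_j,w_i^*\rangle=\gamma_j$ and $\|w_i^*\|\le M(p_0,p_1)$.*

*Proof* Put $E_0=E$. For $j=0,1$ in turn, take an $E_j$-probe $g_j$, choose $e_j\in D$ satisfying part 1 and $\langle e_j,g_j\rangle\ge\frac12$, and set $E_{j+1}=E_j+\mathbb Re_j$. Let $g$ be an $E_2$-probe.

The matrix of $(g_0,g_1,g)$ evaluated at $(y_0,y_1,\theta)$ is triangular. Its diagonal entries are at least $t_0/2$, $t_1/2$ and $1$, and all its entries are at most $\kappa\rho$ in modulus. This gives part 2. It also shows that the three scalar equations in part 3 have a solution $w_i^*\in u_i^*+\operatorname{span}\{g_0,g_1,g\}$. As $\|y_j\|\le\|b_j\|+\rho$, its norm is bounded in terms of $p_0,p_1,\rho,\kappa$ alone. □

A *cell* is a set of targets of the form
$$\{p\mid (b,t)\in V,\ \|u^*\|<r,\ \langle d_l,u^*\rangle-\gamma>\alpha\}.$$
Here $V$ belongs to a fixed countable base of $X\times\mathbb R$, $r>0$ is rational, $l\in\mathbb N$ and $\alpha\in\mathbb Q\cup\{-\infty\}$. Enumerate all ordered pairs of cells as $(W_0^n,W_1^n)$, $n\in\mathbb N$.

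The set $K$ is separable and metrisable. If $K\ne C\times\{0\}$, choose a sequence $(x_n,k_n^*)$ in $K\setminus(C\times\{0\})$ all of whose tails are dense in that set.

We now construct *pieces*, each a null segment or a single point, in stages $n=1,2,\dots$. The nodes present at any moment are the finitely many endpoints of pieces and weighted targets introduced so far. Targets introduced separately are treated as distinct nodes, even if their data agree. We start with no nodes, keep the first components of all pieces in $Q$, and maintain the condition
$$\Delta(p,p')>0\quad\text{for all nodes }p,p',\text{ unless both are endpoints of the same piece.}\tag{9}$$
During stage $n$, the letter $E$ denotes the span of $d_1,\dots,d_n$ and of the vectors $b$ of all nodes currently present. The stage has three steps.

**(a) Selecting targets.** Suppose that some $(p_0,p_1)\in W_0^n\times W_1^n$ satisfies $\Delta(p,p_i)>0$ for every present node $p$ and $i=0,1$. If there is no such pair, skip this step. Otherwise *select* one, and give both targets a common weight $c$ with
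$$c\ge n(1+\rho+\|b_i\|),\qquad c\ge2|\gamma_i|,\qquad c\ge nM(p_0,p_1)\qquad(i=0,1).$$
Take $c$ so large that also $\Delta(p_i,p')>0$ for every selected target $p'$, including $p_0$ and $p_1$. This preserves (9).

**(b) Approaching targets.** Treat in turn each pair $(p_0,p_1)$ selected at a stage $\le n$, and let $c$ be its weight. Let $G$ consist of $h_1,\dots,h_n$ and the functionals $u'^*$ of all present nodes $p'$. Take $\delta\in(0,1/n)$ smaller than all the numbers $\Delta(p_i,p')$. Apply Lemma 11 and put
$$y_i^*:=w_i^*-cg,\qquad m_i:=(y_i,y_i^*).$$
Since $\langle y_j,y_i^*\rangle=\gamma_j$, the segment $[m_0,m_1]$ is null. Add it as a piece, and call $m_i$ an *approximant* of $p_i$. Note that $y_i\in Q$. The functional $y_i^*$ agrees with $\hat u_i$ on $E\oplus\mathbb R\theta$. So, for every previously present node $p'$,
$$\Delta(m_i,p')=\Delta(p_i,p')+t_i\langle\theta-e_i,u'^*\rangle>0.$$
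This preserves (9).

**(c) Adding a normal.** Skip this step if $K=C\times\{0\}$. Otherwise choose $y\in Q$ with $\|y-x_n\|\le1/n$ such that
$$\langle y-\theta,k_n^*\rangle>-\tfrac12,\qquad\langle y-\xi',k_n^*\rangle+t'>0\quad\text{for all present nodes }p'.\tag{10}$$
This is possible because (10) holds with $x_n$ in place of $y$. Indeed $k_n^*\in N_C(x_n)$, and $\theta$ and all $\xi'$ lie in the weak\* closure of $C$. If $t'=0$, then $\xi'\in Q$, so the nonzero functional $k_n^*$ does not attain its supremum over $C$ at $\xi'$.

Take an $(E+\mathbb Ry)$-probe $g$ and put $m=(y,c(k_n^*-g))$. By (8),
$$\Delta(m,p')=c\big(\langle y-\xi',k_n^*\rangle+t'\big)-\langle y,u'^*\rangle+\gamma'.$$
Choose $c\ge n(1+\|y\|)$ so large that these numbers are all positive, and add $\{m\}$ as a piece.

Let $T$ be the union of all pieces. A piece from step (c) of stage $n$ has *generation* $n$ and *weight* $c$. A piece from step (b) has the weight of its pair, and its generation is the stage at which that pair was selected. Thus at most two weights occur in each generation.

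**Lemma 12** *The operator $T$ has the following properties.*

1. *It is monotone and single-valued, and $\operatorname{dom}T\subseteq Q$.*
2. *If $(y,y^*)$ lies in a piece of generation $n$ and weight $c$, then*
$$c\ge n(1+\|y\|),\qquad\langle y-\theta,y^*\rangle\ge c/2,\qquad\|y^*\|\le(1+\kappa)c.\tag{11}$$
*If the piece comes from step (b), then also*
$$\langle\theta,y^*\rangle=-c,\qquad|\langle d_l,y^*\rangle|\le c\|d_l\|/n\quad(l\le n).\tag{12}$$
3. *The successive approximants $(y^k,y^{k*})$ of a selected target $p$ satisfy $\|y^k-b\|\le t\rho$ and $\langle y^k,y^{k*}\rangle=\gamma$. Moreover $y^{k*}\to u^*$ weak\*, and $\langle y^k,h_l\rangle\to\langle\xi,h_l\rangle$ for each $l$.*
4. *The $s\times\mathrm w^*$-closure of $T$ contains $C\times\{0\}$. In particular $\overline{\operatorname{dom}}\,T=C$.*

*Proof* Part 1: The function $q(m-m')$ is affine in each variable on each piece, so monotonicity follows from (9). In step (b), the segment $[y_0,y_1]$ is nondegenerate and misses $E$, which contains the domains of all earlier pieces. In step (c), $y$ lies outside those domains by (10). So $T$ is single-valued.

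Part 2: On a piece from step (b) we have $y^*=w^*-cg$, where $\|w^*\|\le c/n$, $\langle\theta,w^*\rangle=0$, and the probe $g$ vanishes at $d_1,\dots,d_n$. Also $\langle y,y^*\rangle$ lies between $\gamma_0$ and $\gamma_1$. The inequalities now follow from the choice of $c$ in step (a). For a piece from step (c) they follow from (10) and the choice of $c$ there.

Part 3: The functionals $y^{k*}$ are bounded and agree with $u^*$ at each $d_l$ for large $k$. The other assertions come directly from step (b).

Part 4: Let $a\in C$ and $\varepsilon>0$. Take $t\in(0,1)$ with $t(\|a\|+\rho)<\varepsilon$. Choose a basic set $V\ni((1-t)a,t)$ on which $\|b'-a\|+t'\rho<\varepsilon$. Let $W$ be a cell with this $V$, with $r<\varepsilon$ and with $\alpha=-\infty$. It contains $((1-t)a+t\theta,0,\gamma)$ for every $\gamma$. For large $\gamma$ this target passes the test of step (a) at the stage when $(W,W)$ is examined. So some target in $W$ is selected. Its approximants satisfy $\|y^k-a\|<\varepsilon$, and $y^{k*}$ converges weak\* to a functional of norm less than $\varepsilon$. □

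**Proposition 13** *We have $\operatorname{rec}T=R_K$.*

*Proof* Since $X$ is separable, sequences suffice in Definition 1. Lemma 12 gives $C\times\{0\}\subseteq\operatorname{rec}T$. If $(x,k^*)\in K$ and $k^*\ne0$, take a subsequence of $(x_n,k_n^*)$ converging to it. The corresponding points $(y,y^*)$ from step (c) have weights $c\to\infty$, and $(y,y^*/c)=(y,k_n^*-g)$ converges boundedly to $(x,k^*)$. Hence $R_K\subseteq\operatorname{rec}T$.

Conversely, suppose that $(y_j,y_j^*)\in T$, $\tau_j\to0^+$, $y_j\to x$ and $\tau_jy_j^*\to x^*$ weak\*. Then $x\in C$. Let $n_j$ and $c_j$ be the generations and weights of these points. By (11),
$$\tau_jc_j\le2(\|y_j\|+\rho)\|\tau_jy_j^*\|,$$
so we may assume that $\tau_jc_j\to\lambda\in[0,\infty)$. After passing to a subsequence, one of three cases holds.

- The $n_j$ are bounded. Then the $y_j^*$ are bounded, and $x^*=0$.
- We have $n_j\to\infty$, and all the pieces come from step (b). Then $y_j^*/c_j\to0$ weak\* by (11) and (12), and again $x^*=0$.
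- We have $n_j\to\infty$, and all the pieces come from step (c). Then $x_{n_j}\to x$, and we may assume that $k_{n_j}^*\to k^*$ weak\*. So $(x,k^*)\in K$. The probes tend weak\* to zero, and hence $x^*=\lambda k^*$.

In each case $(x,x^*)\in R_K$. □

## 5 Maximality of the Constructed Operator

The first lemma says that every pair of targets compatible with the completed graph is approached by it, whether or not the pair was selected.

**Lemma 14** *Let $p_0,p_1$ be targets with $\Delta(m,p_i)\ge0$ for all $m\in T$. For every $z\in X$ and $\varepsilon>0$ there is a piece whose endpoints $(y_i,y_i^*)$ satisfy*
$$\|y_i-b_i\|\le t_i\rho+\varepsilon,\qquad\langle z-y_i,y_i^*\rangle\ge\langle z,u_i^*\rangle-\gamma_i-\varepsilon\qquad(i=0,1).$$

*Proof* Put $\eta=\varepsilon/5$. Choose a rational $r>(1+2\rho\kappa)\max_i\|u_i^*\|$, and then $d=d_l$ with $r\|z-d\|<\eta$. Choose rationals $\alpha_i$ with
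$$\langle d,u_i^*\rangle-\gamma_i-2\eta<\alpha_i<\langle d,u_i^*\rangle-\gamma_i-\eta.$$
Finally choose basic sets $V_i\ni(b_i,t_i)$ on which $\|b-b_i\|+\rho|t-t_i|<\varepsilon$. These data define a pair of cells $(W_0^n,W_1^n)$. We show that a pair is selected at stage $n$.

Let $g$ be a probe vanishing at $d$ and at the vectors $b$ of all nodes present at the beginning of that stage. Put
$$\tilde u_i^*:=u_i^*-2\rho\|u_i^*\|g,\qquad\tilde p_i:=(\xi_i,\tilde u_i^*,\gamma_i+\eta)\in W_i^n.$$
For a present point $m$, formula (8) gives $\Delta(m,\tilde p_i)=\Delta(m,p_i)+\eta>0$.

Now let $p'$ be a present target, with approximants $m^k=(y^k,y^{k*})$. By Lemma 12, $\langle\xi_i,y^{k*}\rangle\to\hat u'(\xi_i)$. Since $\|\theta\|\le\rho$, we also have
$$\langle\xi',\tilde u_i^*\rangle\le\langle b',u_i^*\rangle-t'\rho\|u_i^*\|\le\langle y^k,u_i^*\rangle\qquad\text{for all }k.$$
Consequently
$$\Delta(p',\tilde p_i)\ge\eta+\limsup_k\Delta(m^k,p_i)\ge\eta.$$
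So $(\tilde p_0,\tilde p_1)$ passes the test in step (a), and some pair $(p_0',p_1')\in W_0^n\times W_1^n$ is selected.

The approximants $(y_i,y_i^*)$ of $p_i'$ satisfy $\|y_i-b_i\|\le\|b_i'-b_i\|+t_i'\rho\le t_i\rho+\varepsilon$. Along them, $\langle z-y_i,y_i^*\rangle$ converges to
$$\langle z,u_i'^*\rangle-\gamma_i'>\alpha_i-\eta>\langle z,u_i^*\rangle-\gamma_i-4\eta.$$
Any sufficiently late piece of this pair has the required properties. □

From now on, enumerate all endpoints of pieces as $m_i=(y_i,y_i^*)$, $i\in\mathbb N$, with weights $c_i$. Put
$$\Lambda:=\Big\{\lambda\in\ell^1\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ic_i<\infty\Big\}.$$
By (11), $\sum_i\lambda_im_i$ converges absolutely for $\lambda\in\Lambda$. The next lemma says that convex combinations with a limit in $X$ cannot lose mass to the targets, because each target has a positive component along $\theta$.

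**Lemma 15** *Let $\lambda^k\in\Lambda$ satisfy $\sup_k\sum_i\lambda_i^kc_i<\infty$ and $\sum_i\lambda_i^ky_i\to x$ in norm. Then a subsequence converges in $\ell^1$ to some $\lambda\in\Lambda$, and $x=\sum_i\lambda_iy_i$.*

*Proof* Let $\Gamma$ be the supremum in the statement. By (11), the indices of generation greater than $N$ contribute at most $\Gamma/N$ to $\sum_i\lambda_i^k(1+\|y_i\|)$.

For a selected target $p$, let $I_p$ be the set of indices of its approximants. Each generation consists of at most two sets $I_p$ and at most one further index. Pass to a subsequence along which $\lambda_i^k\to\lambda_i$ for all $i$ and, for all $p$,
$$\sum_{i\in I_p}\lambda_i^k\to\beta_p+\sum_{i\in I_p}\lambda_i,\qquad\text{where }\beta_p\ge0.$$
Write $c_p$, $\xi_p$, $t_p$ for the data of $p$. Fatou's lemma gives $\sum_i\lambda_ic_i+\sum_p\beta_pc_p\le\Gamma$, and $1+\|\xi_p\|\le c_p$ by step (a). Using the uniform tail bound and Lemma 12, part 3, we pass to the limit generation by generation:
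$$1=\sum_i\lambda_i+\sum_p\beta_p,\qquad\langle x,h_l\rangle=\sum_i\lambda_i\langle y_i,h_l\rangle+\sum_p\beta_p\langle\xi_p,h_l\rangle.$$
Let $l\to\infty$. Then $h_l\to0$ weak\* and $\langle\xi_p,h_l\rangle\to t_p$, so dominated convergence gives $\sum_p\beta_pt_p=0$. Hence every $\beta_p$ vanishes.

It follows that $\sum_i\lambda_i=1$, so the convergence holds in $\ell^1$. The $y_i$ are bounded within each generation, and the tail bound then gives $x=\sum_i\lambda_iy_i$. □

**Proposition 16** *The operator $T$ is maximal monotone and segment-dense.*

*Proof* Let $z=(x,x^*)\in T^\mu$.

*Step 1: convex combinations near $x$.* Let $\xi=b+t\theta$ be the first component of a target. Define $\varphi_\xi(y)=\langle y-\xi,y^*\rangle$ for $(y,y^*)\in T$, and $\varphi_\xi=+\infty$ off $\operatorname{dom}T$. By (8), the function $\langle\cdot,u^*\rangle-\gamma$ is a minorant of $\varphi_\xi$ exactly when the target $(\xi,u^*,\gamma)$ satisfies the hypothesis of Lemma 14. In that case, for every $\varepsilon>0$, the lemma gives $(y,y^*)\in T$ with
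$$\langle x,u^*\rangle-\gamma-\varepsilon\le\langle x-y,y^*\rangle\le\langle x-y,x^*\rangle\le\langle x-b,x^*\rangle+(t\rho+\varepsilon)\|x^*\|.$$
Suppose that $\varphi_\xi$ has a continuous affine minorant. Its closed convex hull is then the supremum of such minorants, so its value at $x$ is at most $\langle x-b,x^*\rangle+t\rho\|x^*\|$. Moreover $\varphi_\xi$ is affine on the domain of each piece. Hence, for every $\varepsilon>0$, there is a finitely supported $\lambda\in\Lambda$ with
$$\Big\|\sum_i\lambda_iy_i-x\Big\|<\varepsilon,\qquad\sum_i\lambda_i\langle y_i-\xi,y_i^*\rangle\le\langle x-b,x^*\rangle+t\rho\|x^*\|+\varepsilon.\tag{13}$$

*Step 2: $x\in\operatorname{dom}T$.* Fix $(a,a^*)\in T$ and $t\in(0,1)$, and put $\zeta=(1-t)a+t\theta$. Define
$$A_i:=q(m_i-z)\ge0,\qquad H_i:=\langle y_i-\zeta,y_i^*\rangle-(1-t)\langle y_i-a,a^*\rangle.$$
By monotonicity and (11),
$$H_i=(1-t)\,q\big(m_i-(a,a^*)\big)+t\langle y_i-\theta,y_i^*\rangle\ge tc_i/2.$$
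Thus $\varphi_\zeta$ has an affine minorant, and (13) shows that $x\in C$.

For $0<s<1$, the vector $\xi=(1-s)x+s\zeta$ is therefore the first component of a target, with $\theta$-coefficient $st$. We have
$$\langle y_i-\xi,y_i^*\rangle=(1-s)A_i+sH_i+(1-s)\langle y_i-x,x^*\rangle+s(1-t)\langle y_i-a,a^*\rangle,$$
so $\varphi_\xi$ also has an affine minorant. Apply (13) with $s=1/k$, $k\ge2$, and with $\varepsilon$ small enough. We obtain $\lambda^k\in\Lambda$ with $\sum_i\lambda_i^ky_i\to x$ and
$$(1-s)\sum_i\lambda_i^kA_i+s\sum_i\lambda_i^kH_i\le s\omega+s^2,$$
where
$$\omega:=\langle x-(1-t)a,x^*\rangle+t\rho\|x^*\|-(1-t)\langle x-a,a^*\rangle.$$
Hence $\sum_i\lambda_i^kA_i\to0$ and $\sum_i\lambda_i^kH_i\le\omega+1/k$. Since $H_i\ge tc_i/2$, Lemma 15 applies. Together with Fatou's lemma it gives $\lambda\in\Lambda$ with
$$x=\sum_i\lambda_iy_i,\qquad\sum_i\lambda_iA_i=0,\qquad\sum_i\lambda_iH_i\le\omega.\tag{14}$$
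Put $\bar m=\sum_i\lambda_im_i=(x,\bar y^*)$. The first component of $\bar m-z$ is zero, so absolute convergence gives
$$\sum_{i,j}\lambda_i\lambda_j\,q(m_i-m_j)=2\sum_i\lambda_iA_i-2q(\bar m-z)=0.$$
By (9), $\lambda$ is supported on the endpoints of one piece. Thus $(x,\bar y^*)\in T$.

*Step 3: $x^*=\bar y^*$.* As $T$ is single-valued, $\bar y^*$ does not depend on $(a,a^*)$ or on $t$. As $q$ is affine on the piece, the inequality in (14) reads
$$\langle x-\zeta,\bar y^*\rangle\le\langle x-(1-t)a,x^*\rangle+t\rho\|x^*\|.$$
Letting $t\to0$ gives $\langle a-x,x^*-\bar y^*\rangle\le0$ for all $a\in\operatorname{dom}T$. So $x^*-\bar y^*\in N_C(x)$, and this cone is $\{0\}$ because $x\in Q$. Hence $z\in T$, and $T$ is maximal.

*Step 4: segment-density.* Let $(a,u^*)\in\operatorname{dom}F_T$. Then $a\in C$ by (1). On $T$ we have $\langle y-a,y^*\rangle\ge\langle y,u^*\rangle-F_T(a,u^*)$ and $\langle y-\theta,y^*\rangle\ge0$. Therefore, for every $t\in(0,1)$, the target
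$$\big((1-t)a+t\theta,\ (1-t)u^*,\ (1-t)F_T(a,u^*)\big)$$
satisfies the hypothesis of Lemma 14. Apply that lemma to two such targets, with $t$ and $\varepsilon$ small. This verifies Definition 7. □

## 6 Bounded Closures of Convex Sets in $X\times X^*$

By the Krein–Šmulian theorem, a convex subset of $X^*$ that is closed under bounded weak\* nets is weak\* closed. The duality theory of [7] raises the same question for $X\times X^*$, and the operator just constructed answers it. Related phenomena were found by Ostrovskii [12] for weak\* derived sets of convex sets, and by Gao, Leung and Xanthos [9] for Orlicz spaces.

**Theorem 17** *A real Banach space $X$ is reflexive if and only if every convex $s\times bd\mathrm w^*$-closed subset of $X\times X^*$ is $s\times\mathrm w^*$-closed.*

*Proof* Such a set is norm closed and convex, hence weakly closed. If $X$ is reflexive, it is therefore $s\times\mathrm w^*$-closed.

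Suppose next that $X$ is separable and nonreflexive. Carry out the construction with $C=B_X$ and $K=C\times\{0\}$, so that all pieces come from step (b). Consider the convex set
$$\Sigma:=\Big\{\sum_i\lambda_im_i\ \Big|\ \lambda\in\Lambda\Big\}\supseteq T.$$
By (12), $\langle\theta,\sum_i\lambda_iy_i^*\rangle=-\sum_i\lambda_ic_i<0$. So $(0,0)\notin\Sigma$, although $(0,0)$ lies in the $s\times\mathrm w^*$-closure of $T$ by Lemma 12.

Let a bounded sequence $\sum_i\lambda_i^km_i$ in $\Sigma$ converge to $(x,x^*)$ in $s\times\mathrm w^*$. The identity just used bounds $\sum_i\lambda_i^kc_i$. By Lemma 15 we may assume that $\lambda^k\to\lambda\in\Lambda$ in $\ell^1$, with $x=\sum_i\lambda_iy_i$. For fixed $l$, (12) shows that late generations contribute uniformly little to $\sum_i\lambda_i^k\langle d_l,y_i^*\rangle$. Within each generation the $y_i^*$ are bounded. Hence $\langle d_l,x^*\rangle=\sum_i\lambda_i\langle d_l,y_i^*\rangle$ for all $l$, and $(x,x^*)\in\Sigma$. Bounded sets are metrisable here, so $\Sigma$ is $s\times bd\mathrm w^*$-closed.

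A general nonreflexive $X$ contains a separable nonreflexive closed subspace $Y$. Construct $\Sigma\subseteq Y\times Y^*$ as above and put
$$\Sigma':=\{(y,x^*)\in Y\times X^*\mid(y,x^*|_Y)\in\Sigma\}.$$
This set is convex and $s\times bd\mathrm w^*$-closed, and it omits $(0,0)$. Suppose that a functional $(y,x^*)\mapsto\langle y,z^*\rangle+\langle z,x^*\rangle$ strictly separated it from $(0,0)$. Invariance under $\{0\}\times Y^\perp$ would force $z\in Y$, and the functional would then strictly separate $\Sigma$ from $(0,0)$. This is impossible, so $\Sigma'$ is not $s\times\mathrm w^*$-closed. □

**Remark 18** Let $f_t$ be the indicator function of the intersection of $\Sigma'$ with the closed ball of radius $t$, for large $t$. These functions are proper, convex and $s\times\mathrm w^*$-closed. Their conjugates vanish at the origin and have a common linear minorant. Their bounded epi-limit in the sense of [7] is the indicator of $\Sigma'$, which is $s\times bd\mathrm w^*$-closed but is not a conjugate function. Hence the conjugation formula (27) of [7, Proposition 25] fails in every nonreflexive space.

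## 7 The Classification of Recession Operators

**Theorem 19** *Let $X$ be a real Banach space and $C\subseteq X$ a nonempty closed convex set.*

1. *If $C$ is boundedly weakly compact, then $\operatorname{rec}T=N_C$ for every maximal monotone $T$ with $\overline{\operatorname{dom}}\,T=C$.*
2. *If $C$ is separable and not boundedly weakly compact, then the following are equivalent for an operator $R:X\rightrightarrows X^*$:*

   *(i) $R=\operatorname{rec}T$ for some maximal monotone $T$ with $\overline{\operatorname{dom}}\,T=C$;*

   *(ii) $R$ is admissible for $C$;*

   *(iii) $R=\operatorname{rec}T$ for some maximal monotone $T$ with $\overline{\operatorname{dom}}\,T=C$ that has the sum property, and whose nonempty values are cosets of $(C-C)^\perp$.*

*Proof* Part 1 is contained in Proposition 6. In part 2, (iii) trivially implies (i), and (i) implies (ii) by Lemma 5.

Assume that $R=R_K$. After a translation we have $0\in C$. Put $Y=\overline{\operatorname{span}}\,C$, so that $Y$ is separable and $(C-C)^\perp=Y^\perp$. Since $B_{X^*}$ is weak\* compact, the set $K_Y:=\{(x,k^*|_Y)\mid(x,k^*)\in K\}$ is closed, and it is a generator for $C$ in $Y$. Lemma 12 and Propositions 13 and 16 give a single-valued, segment-dense, maximal monotone operator $T_Y$ on $Y$ with $\overline{\operatorname{dom}}\,T_Y=C$ and $\operatorname{rec}T_Y=R_{K_Y}$. Define
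$$T:=\{(y,x^*)\in Y\times X^*\mid(y,x^*|_Y)\in T_Y\}.$$
Its nonempty values are cosets of $Y^\perp$. Hence any $(z,z^*)\in T^\mu$ has $z\in Y$, and then $(z,z^*|_Y)\in T_Y^\mu=T_Y$. So $T$ is maximal monotone.

We have $\operatorname{dom}F_T\subseteq Y\times X^*$, and $F_T(a,u^*)=F_{T_Y}(a,u^*|_Y)$ for $a\in Y$. Extending the functionals at the endpoints of a null segment in $T_Y$ gives a null segment in $T$. This verifies Definition 7 for $z\in Y$. For $z\notin Y$, the extensions can be chosen with arbitrarily large values at $z$. Thus $T$ is segment-dense, and it has the sum property by Theorem 9.

It remains to identify $\operatorname{rec}T$. Restriction to $Y$ maps $\operatorname{rec}T$ into $R_{K_Y}$, so $\operatorname{rec}T\subseteq R_K$. Conversely, let $(x,x^*)\in R_K$. Take nets witnessing $(x,x^*|_Y)\in\operatorname{rec}T_Y$, extend the functionals with the same norms, and pass to a subnet. This gives $(x,\tilde x^*)\in\operatorname{rec}T$ with $\tilde x^*-x^*\in Y^\perp$. By Lemma 5 the values of $\operatorname{rec}T$ are invariant under $Y^\perp$, so $(x,x^*)\in\operatorname{rec}T$. □

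We first deduce which sets determine the recession operator.

**Corollary 20** *Let $C$ be a nonempty separable closed convex subset of a real Banach space. The equality $\operatorname{rec}T=N_C$ holds for all maximal monotone $T$ with $\overline{\operatorname{dom}}\,T=C$ if and only if $C$ is affine or boundedly weakly compact. The same is true if $T$ is restricted to operators with the sum property.*

*Proof* If $C$ is affine, then $N_C=C\times(C-C)^\perp$ is the only admissible operator. The boundedly weakly compact case is Theorem 19, part 1. Suppose that neither case holds. The Bishop–Phelps theorem [13], applied in the closed affine hull of $C$, gives a normal that is not constant on $C$. So $C\times(C-C)^\perp\neq N_C$, and Theorem 19 realises the smaller operator with the sum property. □

**Remark 21** For $K=C\times\{0\}$, the operator $R_K$ is closed, and the family $tT$ converges to it in the sense of [7, Definition 7]. Indeed $(y,ty^*+l^*)\in tT$ for all $t>0$, $(y,y^*)\in T$ and $l^*\in(C-C)^\perp$, so the lower limit also contains $R_K$. The case $C=B_X$ in a separable nonreflexive space is the example given in the Introduction. It shows that the bounded closure of $\operatorname{rec}T$ can be strictly smaller than $N_C$, even under the sum property.

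Finally, the following properties of normal cone operators each pass to all recession operators of this class only in reflexive spaces.

**Corollary 22** *For a real Banach space $X$ the following are equivalent, where $T$ ranges over the maximal monotone operators on $X$ with the sum property.*

1. *$X$ is reflexive.*
2. *$\operatorname{rec}T$ is always maximal monotone.*
3. *$\operatorname{rec}T$ is always pre-maximal.*
4. *$\operatorname{rec}T$ always has convex values.*
5. *$\operatorname{rec}T$ always has norm closed values.*

*Proof* In a reflexive space every closed convex set is boundedly weakly compact, so Proposition 6 gives statements 2–5.

Otherwise let $Y\subseteq X$ be a separable nonreflexive closed subspace. Choose $f_1,f_2\in\frac12B_{X^*}$ with linearly independent restrictions to $Y$, and put
$$C=\{y\in Y\mid\langle y,f_1\rangle\le0,\ \langle y,f_2\rangle\le0\}.$$
This set has interior in $Y$. So it is not boundedly weakly compact, and $(C-C)^\perp=Y^\perp$. We apply Theorem 19 to two generators.

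For $K=C\times\{0\}$, the polar $R_K^\mu$ contains $(0,f_1)$ and all pairs $(y,0)$ with $y\in Y$. These are not monotonically related when $\langle y,f_1\rangle>0$. Hence statements 2 and 3 fail.

For $K=(C\times\{0\})\cup\{(0,n^{-1}f_1+n^{-2}f_2)\mid n\in\mathbb N\}$, we have
$$R_K(0)=\bigcup_{n\in\mathbb N}\mathbb R_+(f_1+n^{-1}f_2)+Y^\perp.$$
This set is not convex, and it omits its limit point $f_1$. Hence statements 4 and 5 fail. □

## Appendix

*Proof of Lemma 8* Put $U=\operatorname{int}\operatorname{dom}S$. Let $J$ be the set of $\tau\in[0,1]$ for which some $b^*\in S(y+\tau v)$ has $\langle v,b^*\rangle\le L$. Then $0\in J$. By (2), centred at $y$, all such $b^*$ lie in one bounded set. So $J$ is closed. Put $s=\max J$ and $w=y+sv$, and choose $b_-^*\in S(w)$ with $\langle v,b_-^*\rangle\le L$. If $s=1$ we are done.

Let $s<1$. Since $S(w)$ is convex, it suffices to find $b_+^*\in S(w)$ with $\langle v,b_+^*\rangle\ge L$. If $w\in U$, take a weak\* cluster point of elements of $S(y+\tau v)$ as $\tau\downarrow s$. These elements are bounded by Proposition 2, and their values at $v$ exceed $L$.

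If $w\notin U$, then $s>0$. Separating $w$ from the open convex set $U$ gives $n^*\in N_{\overline U}(w)$ with $\langle w-y,n^*\rangle>0$, that is, $\langle v,n^*\rangle>0$. Then $b_+^*=b_-^*+\lambda n^*$ belongs to $S(w)$ and has the required property for large $\lambda$. □
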